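# On the Support Functions Admissible in Second-Order Symmetric Duality

Claude

*Autonomous unpublished manuscript*

The weak duality theorem of Hou and Yang requires a perturbed function $h+w^T(\cdot)$ to be second-order $F$-pseudo-convex for every $w$ in the set that defines a support function. This article asks for which $w$ that is possible. For a $C^2$ function $h$ on $\mathbb R^n$ with everywhere nonsingular Hessian, we prove that $h$ is a single quadratic on the convex hull of the corresponding minimizers. We also determine all nonempty sets of vectors $w$ that arise from such functions. The compact ones are exactly those whose complement is a union of rays. Finally, if both support sets have interior points, a real analytic kernel whose two partial Hessians are not identically singular satisfies the pseudo-convexity hypotheses at all points only if it is quadratic.

## 1. INTRODUCTION

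The first symmetric dual programs, due to Dorn [7], were quadratic. Dantzig, Eisenberg, and Cottle [6] passed to a convex-concave kernel $f(x,y)$, and Mond and Schechter [12] added the support functions of compact convex sets $C$ and $D$ to the objectives. In another direction, Mond [11] and Bector and Chandra [3] brought Hessian terms into the pair. Hou and Yang [9] combined the two extensions under second-order $F$-pseudo-convexity.

The combination has a feature that neither extension has alone. A vector $w\in C$ is one of the dual variables, so a second-order hypothesis must hold for a whole family of linear perturbations of the kernel. Which sets $C$ can a given kernel carry?

Linear perturbations have been studied for first-order notions. Crouzeix [5] showed that a function is convex if all its linear perturbations are quasiconvex, and Khanh and Lassonde [10] showed that, under a mild condition, one line of perturbations suffices. Small perturbations do not force convexity; see Phu and An [13] and Barron, Goebel, and Jensen [2]. For second-order notions, the closest work known to us is that of Zălinescu [15], who gave intrinsic characterizations of many such notions. The pointwise criteria in Lemmas 2.2 and 4.1 are in that spirit, and we claim no novelty for them. We know of no earlier study of the set of admissible perturbations.

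In this article, we describe that set for $C^2$ functions with everywhere nonsingular Hessian. Section 3 shows that two admissible vectors already force the function to be quadratic on a segment, and that $n+1$ affinely independent ones force this on a simplex. Section 4 determines the nonempty sets that occur. They need not be convex: the compact ones are precisely the 1-semiconvex sets considered by Zelinskii, Vyhovs'ka, and Stefanchuk [16] in connection with the shadow problem. The same compact sets occur under the additional sign condition of [9]; under that condition we do not classify the noncompact sets. It follows that the hypothesis of [9] can be tested on the boundary of $C$, and on no smaller closed subset. Section 5 applies these results to the dual pair, and Section 6 treats special cases.

## 2. NOTATIONS AND PRELIMINARIES

Throughout, $h:\mathbb R^n\to\mathbb R$ is of class $C^2$, $H(u)=\nabla^2h(u)$, and $h_w(x)=h(x)+w^Tx$. We call $h$ *nondegenerate* if $H(u)$ is nonsingular for every $u$. A *quadratic* is a polynomial of degree at most two, and $T_gk$ denotes the second-order Taylor polynomial of a function $k$ at $g$. A *ray* is a closed half-line. We write $s(x\mid C)=\sup_{w\in C}x^Tw$.

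**Definition 2.1** [9]. Let $F_{x,u}:\mathbb R^n\to\mathbb R$ be sublinear for each $x,u\in\mathbb R^n$. A $C^2$ function $k$ is *second-order $F$-pseudo-convex at $u$* if, for all $x,r\in\mathbb R^n$,
$$F_{x,u}\big(\nabla k(u)+\nabla^2k(u)r\big)\ge0\ \Longrightarrow\ k(x)\ge k(u)-\tfrac12r^T\nabla^2k(u)r.\tag{1}$$

**Definition 2.2.** The *admissible set* $W(h)$ consists of those $w$ for which there is an $F$ making $h_w$ second-order $F$-pseudo-convex at every point. The subset $W_+(h)$ consists of those $w$ for which $F$ can also be chosen to satisfy the sign condition of [9],
$$F_{x,u}(a)+a^Tu\ge0\qquad(x,u\in\mathbb R^n,\ a\in\mathbb R^n_+).\tag{2}$$

For a $C^2$ kernel $f$ on $\mathbb R^n\times\mathbb R^m$ and nonempty compact convex sets $C\subset\mathbb R^n$, $D\subset\mathbb R^m$, the pair of [9] is as follows.

**Primal Problem (P):** Minimize $f(x,y)+s(x\mid C)-y^Tz-\frac12p^T\nabla_{yy}f(x,y)p$ subject to
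$$b:=\nabla_yf(x,y)-z+\nabla_{yy}f(x,y)p\le0,\qquad y^Tb\ge0,\qquad z\in D.$$

**Dual Problem (D):** Maximize $f(u,v)-s(v\mid D)+u^Tw-\frac12r^T\nabla_{xx}f(u,v)r$ subject to
$$a:=\nabla_xf(u,v)+w+\nabla_{xx}f(u,v)r\ge0,\qquad u^Ta\le0,\qquad w\in C.$$

We say that $f$ satisfies **(PC)** if
$$C\subset W(f(\cdot,y))\quad\text{and}\quad D\subset W(-f(x,\cdot))\qquad\text{for all }x,y.$$
The same condition with $W_+$ in place of $W$ is denoted by **(PC$_+$)**.

**Remark 2.1.** Condition (PC$_+$) is the hypothesis of [9, Theorem 3.1] imposed at all points, and by that theorem it gives $\inf(P)\ge\sup(D)$. If $\nabla_{xx}f$ and $\nabla_{yy}f$ are everywhere nonsingular, one can always solve $a=0$ for $r$ and $b=0$ for $p$. In that case, imposing the hypothesis only at feasible pairs gives the same condition.

Our main tool is the lower semicontinuous convex function
$$\phi(w)=-\inf h_w .$$
Let $\Omega$ be the interior of the set where $\phi$ is finite. Since $\phi$ is locally bounded on $\Omega$, each point of $\Omega$ has a neighborhood on which $h_w(x)\ge\varepsilon|x|-c$ for all $x$, with fixed $\varepsilon>0$ and $c$. In particular, $h_w$ attains its minimum when $w\in\Omega$. Every minimizer $x$ satisfies $-x\in\partial\phi(w)$.

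**Definition 2.3.** A vector $w$ is *regular* if $w\in\Omega$, the function $h_w$ has a unique minimizer $x(w)$, and $H(x(w))$ is positive definite.

**Lemma 2.1.** *A vector $w\in\Omega$ is regular if and only if $\phi$ has a second-order Taylor expansion at $w$. In that case all nearby vectors are regular, $\phi$ is $C^2$ near $w$, and*
$$\nabla\phi(w)=-x(w),\qquad \nabla^2\phi(w)=H(x(w))^{-1}.$$
*Almost every point of $\Omega$ is regular.*

*Proof.* Let $w$ be regular. By the growth bound and uniqueness, the minimizers of $h_{w'}$ tend to $x(w)$ as $w'\to w$. They solve $\nabla h(x)=-w'$, so the inverse function theorem gives the stated properties.

Conversely, suppose that $\phi$ has a second-order expansion at $w$. Then $u=-\nabla\phi(w)$ is the only minimizer of $h_w$. For some $\Lambda>0$ and all small $k$,
$$\phi(w+k)\le\phi(w)-u^Tk+\tfrac12\Lambda|k|^2 .$$
Taking $k=(u-x)/\Lambda$ in $h_w(x)\ge-\phi(w+k)-k^Tx$ gives $h_w(x)\ge h_w(u)+|x-u|^2/(2\Lambda)$ near $u$. Hence $H(u)$ is positive definite.

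The last assertion follows from Alexandrov's theorem, by which a finite convex function on an open convex set has a second-order expansion almost everywhere. ∎

If $g$ is regular and $u=x(g)$, then $\nabla h_w(u)=w-g$, and so
$$T_uh_w(u+\eta)=-\phi(g)-\nabla\phi(g)^T(w-g)+(w-g)^T\eta+\tfrac12\eta^TH(u)\eta.\tag{3}$$
Consequently,
$$\min T_uh_w=-T_g\phi(w),\quad\text{attained at the point }-\nabla(T_g\phi)(w).\tag{4}$$

**Lemma 2.2.** *Let $w\in W(h)$. If $H(u)$ is nonsingular at a point $u$, then $H(u)$ is positive definite and $\phi(w)<\infty$. Moreover,*
$$\phi(w)\le T_g\phi(w)\qquad\text{for every regular }g.\tag{5}$$

*Proof.* Put $r_0=-H(u)^{-1}\nabla h_w(u)$. Since $F_{x,u}(0)=0$, (1) gives
$$\inf h_w\ge h_w(u)-\tfrac12r_0^TH(u)r_0=T_uh_w(u+r_0).$$
Thus $\phi(w)<\infty$, and the choice $u=x(g)$ gives (5) by (4).

Suppose that $e^TH(u)e<0$. For large $t$, the conclusion of (1) fails at $x=u$, $r=r_0\pm te$. Hence $F_{u,u}(\pm tH(u)e)<0$ for both signs, contrary to sublinearity. ∎

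## 3. QUADRATIC RIGIDITY

**Lemma 3.1.** *If $w\in W(h)$ and $g\in\Omega$, then*
$$t\mapsto\frac{\phi(w+t(g-w))-\phi(w)}{t}$$
*is finite and convex on $(0,1]$.*

*Proof.* Regular points exist, so $\phi(w)<\infty$ by (5), and $w+t(g-w)\in\Omega$ for $0<t\le1$. By Fubini's theorem, for almost every $g$ this point is regular for almost every $t$. Fix such a $g$, and let $k(t)$ be the numerator above. Then (5) reads
$$k-tk'+\tfrac12t^2k''\ge0\qquad\text{almost everywhere}.$$
Since $k$ is convex, the singular part of its distributional second derivative is nonnegative. Therefore
$$(k/t)''=t^{-3}(2k-2tk'+t^2k'')\ge0$$
in the sense of distributions, and $k/t$ is convex. Continuity of $\phi$ on $\Omega$ extends the conclusion to every $g\in\Omega$. ∎

**Lemma 3.2.** *Suppose that $H$ is everywhere positive definite. Then*
$$W(h)\subset\Omega=-\nabla h(\mathbb R^n)=\{w:\partial\phi(w)\ne\emptyset\},$$
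*and every point of $\Omega$ is regular.*

*Proof.* The last two sets coincide because $h$ is convex and differentiable. They contain $\Omega$, lie in the domain of $\phi$, and are open by the inverse function theorem. Hence they equal $\Omega$. Regularity follows from the positive definiteness of $H$.

Let $w\in W(h)$ and $g\in\Omega$. A finite convex function on $(0,1]$ is bounded below, so $\phi'(w;g-w)>-\infty$ by Lemma 3.1. If $\partial\phi(w)$ were empty, this derivative would be $-\infty$ [14, Theorem 23.3]. Thus $w\in\Omega$. ∎

Let $R$ denote the set of regular vectors in $W(h)$. By Lemmas 2.2 and 3.2, *$R=W(h)$ whenever $h$ is nondegenerate.*

**Theorem 3.1 (Rigidity).** *Suppose that $R\ne\emptyset$. Then there are strictly convex quadratics $Q$ and $q$ such that, with $\psi=\phi-Q$,*

(i) *$\psi\ge0$ on $\Omega$, and for every regular $g$ and every $w\in\overline{\operatorname{conv}}\,R$,*
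$$2\psi(g)+\nabla\psi(g)^T(w-g)\le0;\tag{6}$$

(ii) *every $g\in\operatorname{conv}R$ is regular and satisfies $T_g\phi=Q$;*

(iii) *$T_xh=q$, and in particular $h(x)=q(x)$, for every $x\in\operatorname{conv}\{x(w):w\in R\}$.*

*Proof.* For $w\in R$, put $\psi_w=\phi-T_w\phi$, and let $g\in\Omega$. The function $\psi_w(w+t(g-w))/t$ differs from that of Lemma 3.1 by an affine function of $t$. It is therefore convex, and it is $o(t)$ as $t\downarrow0$. Hence $\psi_w(w+t(g-w))/t^2$ is nondecreasing and tends to zero as $t\downarrow0$. This gives
$$0\le\psi_w(w+t(g-w))\le t^2\psi_w(g)\qquad(g\in\Omega,\ 0\le t\le1).\tag{7}$$

Let $w'\in R$. Applying (5) to the admissible vector $w'$ and the regular vector $w$, we obtain $\psi_w(w')\le0$. Thus $\psi_w$ attains its minimum value zero at $w'$, and so
$$T_{w'}\phi-T_w\phi=T_{w'}\psi_w\ge0\quad\text{on }\mathbb R^n.$$
Interchanging $w$ and $w'$ shows that $Q:=T_w\phi$ does not depend on $w\in R$. It is strictly convex by Lemma 2.1.

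The right-hand inequality in (7) is an equality at $t=1$. Comparing derivatives there gives (6) for $w\in R$. Since (6) is affine in $w$, (i) follows.

Next let
$$Z=\{g\in\Omega:\psi(g+k)=o(|k|^2)\text{ as }k\to0\}.$$
Then $R\subset Z$. If $g\in Z$, $w\in R$, and $0<t\le1$, then (7) gives
$$0\le\psi\big(w+t(g-w)+tk\big)\le t^2\psi(g+k)=o(|k|^2).$$
So $Z$ contains the segment $[w,g]$. Induction on the number of terms in a convex combination yields $\operatorname{conv}R\subset Z$. Now (ii) follows from Lemma 2.1.

Finally, $x(g)=-\nabla Q(g)$ is affine on $\operatorname{conv}R$, so it maps this set onto the convex hull in (iii). Put $q(x)=\max_w\{-w^Tx-Q(w)\}$. At $x(g)$, both $h$ and $q$ have value $-g^Tx(g)-Q(g)$, gradient $-g$, and Hessian $(\nabla^2Q)^{-1}$. This proves (iii). ∎

**Corollary 3.1.** *A real analytic function $h$ on $\mathbb R^n$ is a strictly convex quadratic in each of the following cases:*

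(i) *$h$ is nondegenerate and $W(h)$ contains $n+1$ affinely independent vectors;*

(ii) *$H$ is nonsingular at one point and $W(h)$ has an interior point.*

*Proof.* In case (ii), Lemma 2.2 puts the interior of $W(h)$ inside $\Omega$, where almost every point is regular. So in both cases $R$ contains $n+1$ affinely independent vectors. Their images under $-\nabla Q$ are affinely independent. Thus $h=q$ on an open set, and hence everywhere. ∎

**Remark 3.1.** Some assumption on the Hessian is needed. For $h(x_1,x_2)=x_1^4$, every $w$ with $w_2\ne0$ is admissible, because $F_{x,u}(a)=-w_2a_2$ makes the premise of (1) false.

## 4. ADMISSIBLE SETS

We first eliminate the functional $F$. Passing from a sublinear functional to a linear one is a familiar device; compare Craven and Glover [4]. Put
$$N_u=\{\lambda(\xi-u):\lambda\ge0,\ \xi\in\mathbb R^n_+\}.$$

**Lemma 4.1.** *Suppose that $H$ is everywhere positive definite.*

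(i) *$w\in W(h)$ if and only if, for every $u$, there is $\eta\in\mathbb R^n$ with*
$$T_uh_w(u+\eta)\le\inf h_w.\tag{8}$$
*Equivalently, $\phi(w)\le T_g\phi(w)$ for all $g\in\Omega$.*

(ii) *$w\in W_+(h)$ if and only if, for every $u$, (8) holds for some $\eta\in N_u$.*

(iii) *If $w\in W_+(h)$, then $x(w)\ge0$.*

*Proof.* Suppose that (8) holds and $\eta^T(\nabla h_w(u)+H(u)r)\ge0$. Then
$$\inf h_w\ge h_w(u)-\eta^TH(u)r+\tfrac12\eta^TH(u)\eta\ge h_w(u)-\tfrac12r^TH(u)r.$$
So (1) holds with $F_{x,u}(a)=\eta^Ta$. If $\eta=\lambda(\xi-u)\in N_u$, it also holds with $F_{x,u}(a)=(\xi-u)^Ta$, which satisfies (2). This proves sufficiency in (i) and (ii). The rest of (i) follows from (4), (5), and Lemma 3.2.

Now let $w\in W_+(h)$ and $x=x(w)$. If $u=x$, take $\eta=0$. Otherwise write $F_{x,u}=s(\cdot\mid\Sigma)$ with $\Sigma$ compact and convex. The set $\Sigma+u$ meets $\mathbb R^n_+$, since strict separation would contradict (2). Choose $\zeta\in\Sigma$ with $\zeta+u\ge0$.

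As $h_w(x)<h_w(u)$, (1) with $r=0$ gives $\zeta^T\nabla h_w(u)<0$. Hence there is $\lambda>0$ such that $\eta=\lambda\zeta\in N_u$ satisfies $\zeta^T(\nabla h_w(u)+H(u)\eta)=0$. The premise of (1) then holds for $r=\eta$, and its conclusion is (8).

For (iii), let $u$ minimize the coercive function $h_w$ over $\mathbb R^n_+$. Then $a=\nabla h_w(u)$ satisfies $a\ge0$ and $a^Tu=0$. By (2) and (1) with $r=0$, the point $u$ minimizes $h_w$ over $\mathbb R^n$. ∎

For a nonempty set $S\subset\mathbb R^n$, let $K$ be its closed convex hull, and let $L=\{e:K+e=K\}$ be the lineality space of $K$. Consider the following conditions.

(a) $S$ is closed and $S+L=S$.

(b) Every point of $K\setminus S$ is the endpoint of a ray that misses $S$ and is not contained in $K$.

For compact $S$, condition (a) is automatic, and (b) says that every point outside $S$ is the endpoint of a ray missing $S$. This is 1-semiconvexity in the sense of [16].

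**Theorem 4.1 (Necessity).** *Let $h$ be nondegenerate. If $W(h)$ is nonempty, it satisfies* (a) *and* (b). *If $W_+(h)$ is nonempty, it satisfies* (b).

*Proof.* Let $S$ be either set. By Lemma 2.2, $H$ is everywhere positive definite. Take $Q$ and $\psi$ from Theorem 3.1, and put $M=\nabla^2Q$.

Limits along segments extend $\phi\ge Q$ from $\Omega$ to the domain of $\phi$, and so to $\mathbb R^n$. Lower semicontinuity gives $\phi\le Q$ on $K$. Hence $\nabla Q(w)\in\partial\phi(w)$ for $w\in K$, and Lemma 3.2 gives
$$K\subset\Omega,\qquad\psi(w)=0,\qquad x(w)=-\nabla Q(w)\qquad(w\in K).\tag{9}$$

Suppose that $S=W(h)$. By Lemma 4.1,
$$S=\{w\in K:T_g\psi(w)\ge0\text{ for all }g\in\Omega\},$$
which is closed. If $e\in L$, then (6) forces $\nabla\psi(g)^Te=0$ throughout $\Omega$, and therefore $\nabla^2\psi(g)e=0$. Each $T_g\psi$ is thus invariant under translation by $e$. This proves (a).

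We prove (b) for both sets together. Let $w_0\in K\setminus S$. Choose $u$ at which the relevant criterion of Lemma 4.1 fails for $w_0$. Put $N=\mathbb R^n$ in the case of $W(h)$, and $N=N_u$ in the case of $W_+(h)$. Set
$$g=-\nabla h(u),\qquad d=w_0-g,\qquad\alpha=\psi(g)\ge0,\qquad b=\nabla\psi(g)^Td,$$
$$\kappa(\zeta)=\tfrac12d^TMd+d^T\zeta+\tfrac12\zeta^TH(u)\zeta.$$
Whenever $w=g+\theta d$ lies in $K$, (3) and (9) give
$$\inf h_w-T_uh_w(u+\theta\zeta)=\alpha+b\theta-\kappa(\zeta)\theta^2.\tag{10}$$
The failure at $w_0$ therefore means that
$$\alpha+b<\kappa(\zeta)\qquad\text{for all }\zeta\in N.\tag{11}$$

We first show that $\alpha>0$. Otherwise $g$ minimizes $\psi$, so $\nabla\psi(g)=0$ and $H(u)^{-1}-M$ is positive semidefinite. Take $\zeta=-Md=x(w_0)-u$. This vector lies in $N$, because in the case of $W_+(h)$, Lemma 4.1(iii) and (9) give $x(w_0)\ge0$. But
$$\kappa(\zeta)=\tfrac12d^T\big(MH(u)M-M\big)d\le0=\alpha+b,$$
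contrary to (11). Thus $\alpha>0$, and $g\notin K$.

By (6), we have $2\alpha+b\theta\le0$ whenever $g+\theta d\in K$. Taking $\theta=1$ gives $b<0$. Suppose that $g+\theta d\in S$ for some $\theta\le1$. Then $\theta>0$, and $2\alpha+b\tau\le0$ for $\tau\ge\theta$. Consequently $\alpha/\tau^2+b/\tau$ is nondecreasing on $[\theta,1]$. Since $N$ is a cone, Lemma 4.1 and (10) provide $\zeta\in N$ with
$$\kappa(\zeta)\le\frac{\alpha}{\theta^2}+\frac b\theta\le\alpha+b,$$
again contrary to (11). Hence the ray $\{g+\theta d:\theta\le1\}$ starts at $w_0$, misses $S$, and contains the point $g\notin K$. ∎

**Theorem 4.2 (Sufficiency).** *Let $S\ne\emptyset$ satisfy* (a) *and* (b). *Then $S=W(h)$ for a $C^\infty$ function $h$ whose Hessian has all its eigenvalues in $[\frac23,2]$. If $S$ is compact, $h$ can be chosen so that $S=W(h)=W_+(h)$.*

*Proof.* On the finite-dimensional space of quadratics we use the norm
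$$\|P\|=\sup_w\frac{|P(w)|}{1+|w|^2}.$$
We shall construct $\psi\in C^\infty(\mathbb R^n)$ such that
$$\sup_g\|T_g\psi\|\le\tfrac14,\qquad S=\{w:\psi(w)\le T_g\psi(w)\text{ for all }g\}.\tag{12}$$

If $L=\mathbb R^n$, take $\psi=0$. Otherwise $S\cap L^\perp$ satisfies (a) and (b) in $L^\perp$, as one sees by projecting the rays. A function for that set, composed with the orthogonal projection, serves for $S$. So in constructing $\psi$ we may assume that $K$ contains no line.

Write $\delta(g)=\operatorname{dist}(g,K)$. Let $\mathcal P$ be the open convex cone of quadratics $P$ with $\inf_{w\in S}P(w)/(1+|w|^2)>0$. In Steps 1–3, we fix $0<\rho<\rho'$.

*Step 1: a base function.* Since $K$ contains no line, the cone $\{e:s(e\mid K)<\infty\}$ has interior points [14, Corollary 13.4.2]. Let $U$ be the set of unit vectors in its interior. Put $\omega(t)=\exp(-t-1/t)$ for $t>0$, and $\omega(t)=0$ otherwise. On $U\times\mathbb R$ define
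$$d\nu=\frac{\omega\big(\tau-s(e\mid K)-\rho\big)}{1+s(e\mid K)^2}\,de\,d\tau,$$
where $de$ is surface measure (counting measure if $n=1$). Then $\int(1+\tau^2)\,d\nu<\infty$. Set
$$\beta(g)=\int(e^Tg-\tau)_+^2\,d\nu .$$
The third derivative of $t\mapsto\int(t-\tau)_+^2\omega(\tau)\,d\tau$ is $2\omega$, and all derivatives of $\omega$ are bounded. Hence $\beta\in C^\infty$. Differentiation under the integral gives
$$T_g\beta(w)=\int_{\{\tau<e^Tg\}}(e^Tw-\tau)^2\,d\nu,\tag{13}$$
so $\sup_g\|T_g\beta\|<\infty$.

The integral in (13) extends over the open set of pairs with $e\in U$ and $s(e\mid K)+\rho<\tau<e^Tg$. This set is nonempty exactly when $\delta(g)>\rho$. Indeed, $\delta(g)>\rho$ means that the concave function $e^Tg-s(e\mid K)-\rho|e|$ is positive somewhere, and then it is positive at an interior point of its domain.

It follows that $T_g\beta=0$ when $\delta(g)\le\rho$. When $\delta(g)>\rho$, (13) is a positive definite quadratic form in $(w,1)$. In that case $\beta(g)>0$, $T_g\beta\in\mathcal P$, and
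$$2\beta(g)+\nabla\beta(g)^T(w-g)=2\int(e^Tg-\tau)_+(e^Tw-\tau)\,d\nu<0\qquad(w\in K).\tag{14}$$

*Step 2: a quadratic that excludes one point.* Let $w_0\in K\setminus S$, and take the ray given by (b). Along it, $\delta$ is convex, initially zero, and not identically zero, so it is unbounded. Choose $g$ on the ray with $\rho<\delta(g)<\rho'$. Put $d=w_0-g$, $\alpha=\beta(g)>0$, and $b=\nabla\beta(g)^Td$. By (14), $\alpha+b<-\alpha$.

Write $w=g+\theta d+y$ with $y\perp d$, and for $\Lambda\ge1$ define
$$P_\Lambda(w)=\alpha+\nabla\beta(g)^T(w-g)-(\alpha+b)\theta^2+\Lambda|y|^2 .$$
This quadratic is strictly convex. On the line $y=0$ it equals
$$(1-\theta)\big(\alpha+(\alpha+b)\theta\big),$$
which vanishes at $w_0$ and is positive for $\theta>1$. The set $S$ meets this line only where $\theta>1$. Hence the compact sets $S\cap\{P_\Lambda\le0\}$ decrease with $\Lambda$ and have empty intersection. One of them is empty, and the corresponding $P_\Lambda$ lies in $\mathcal P$.

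Subtracting a small positive multiple of $\theta^2$, we obtain a quadratic $P$ with
$$P\in\mathcal P,\qquad P(w_0)<0,\qquad P(g)=\beta(g),\qquad\nabla P(g)=\nabla\beta(g).\tag{15}$$

*Step 3: excluding a compact set.* Let $E\subset K\setminus S$ be compact. We claim that there is $\gamma\in C^\infty$ with the following properties:

1. $\gamma=0$ where $\delta\le\rho$, and $\gamma>0$ elsewhere.
2. $T_g\gamma\ge0$ on $S$ for every $g$, and $\sup_g\|T_g\gamma\|<\infty$.
3. For each $w\in E$ there is $g$ with $\delta(g)<\rho'$ and $T_g\gamma(w)\le-(1+|w|^2)$.

If $E$ is empty, take $\gamma=\beta$. Otherwise, compactness gives finitely many pairs $(g_i,P_i)$ as in (15) with $\min_iP_i<0$ on $E$. By moving the $g_i$ slightly and adjusting the affine parts of the $P_i$, we may assume that the $g_i$ are distinct.

We insert these quadratics by the standard logarithmic cutoff; compare the local flexibility lemma of Gromov in Bär and Hanke [1]. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For small $\varepsilon>0$, put $\chi_i(w)=\chi(\varepsilon\log|w-g_i|)$, with $\chi_i(g_i)=1$, and let
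$$\gamma=\beta+\sum_i\chi_i\,(P_i-T_{g_i}\beta).$$
The supports of the $\chi_i$ shrink to the points $g_i$ as $\varepsilon\to0$, and
$$|\nabla\chi_i(w)|\le\frac{c\,\varepsilon}{|w-g_i|},\qquad|\nabla^2\chi_i(w)|\le\frac{c\,\varepsilon}{|w-g_i|^2}.$$
By (15), $P_i-T_{g_i}\beta$ is a homogeneous quadratic form in $w-g_i$. Therefore, uniformly for $g$ in the support of $\chi_i$,
$$T_g\gamma=(1-\chi_i(g))\,T_{g_i}\beta+\chi_i(g)P_i+o(1)\qquad(\varepsilon\to0).$$
The segment from $T_{g_i}\beta$ to $P_i$ is a compact subset of the open set $\mathcal P$. So for small $\varepsilon$ we have $T_g\gamma\in\mathcal P$ and $\gamma(g)>0$ on these supports. Off the supports, $\gamma=\beta$. This gives properties 1 and 2. Since $T_{g_i}\gamma=P_i$, a positive multiple of $\gamma$ also has property 3.

*Step 4: summation.* For $j\ge1$, let $\gamma_j$ be given by Step 3 with
$$\rho=\frac1{j+1},\qquad\rho'=\frac1j,\qquad E_j=\{w\in K:|w|\le j,\ \operatorname{dist}(w,S)\ge1/j\}.$$
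Choose $\lambda_j>0$ recursively so that
$$\lambda_j\sup_g\|T_g\gamma_j\|\le2^{-j}\min\{\tfrac14,\lambda_1,\dots,\lambda_{j-1}\},$$
and so that the derivatives of $\lambda_j\gamma_j$ of order at most $j$ are bounded by $2^{-j}$ on the ball $|w|\le j$. Then $\psi=\sum_j\lambda_j\gamma_j$ is smooth and satisfies the bound in (12). It vanishes exactly on $K$.

To verify the equality in (12), consider three cases. If $w\in S$, then $T_g\psi(w)\ge0=\psi(w)$ for every $g$. If $w\notin K$, any $g\in K$ gives $T_g\psi(w)=0<\psi(w)$. If $w\in K\setminus S$, then $w\in E_j$ for some $j$, because $S$ is closed. Take $g$ from property 3 for $\gamma_j$. The functions $\gamma_i$ with $i<j$ vanish near $g$, and so
$$T_g\psi(w)\le(1+|w|^2)\,\lambda_j\Big(-1+\sum_{i>j}2^{-i}\Big)<0=\psi(w).$$
This proves (12).

*Step 5: conjugation.* For a vector $c$, put
$$\phi(w)=\tfrac12|w|^2-c^Tw+\psi(w),\qquad h(x)=\max_w\{-w^Tx-\phi(w)\}.$$
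By (12), the eigenvalues of $\nabla^2\phi$ lie in $[\frac12,\frac32]$. Hence $h$ is smooth, its Hessian has the required bounds, and $-\inf h_w=\phi(w)$. Lemma 4.1(i) and (12) give $W(h)=S$.

If $S$ is compact, take the coordinates of $c$ so large that
$$-\nabla(T_g\phi)(w)=c-w-\nabla(T_g\psi)(w)\ge0\qquad(w\in S,\ g\in\mathbb R^n).$$
The bound in (12) makes this possible. By (4), for $w\in S$ the minimizer of every $T_uh_w$ then lies in $\mathbb R^n_+$. Lemma 4.1(ii) gives $S\subset W_+(h)\subset W(h)=S$. ∎

**Corollary 4.1 (Boundary Test).** *Let $C\subset\mathbb R^n$ be compact and convex, and let $E\subset C$ be closed and nonempty. The implication*
$$E\subset W(h)\ \Longrightarrow\ C\subset W(h)$$
*holds for all nondegenerate $h$ if and only if $E$ contains the boundary $\partial C$ of $C$ in $\mathbb R^n$. The same is true for $W_+$.*

*Proof.* We have $C=\operatorname{conv}\partial C$, and every ray starting in $C$ meets $\partial C$. Sufficiency therefore follows from Theorem 4.1.

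Conversely, let $w_0\in\partial C\setminus E$, and let $e$ be an outer unit normal to $C$ at $w_0$. For $\varepsilon>0$, the open convex cone
$$V=w_0-\varepsilon e+\{y:e^Ty>\tfrac12|y|\}$$
contains $w_0$ and meets $C$ only within distance $3\varepsilon$ of $w_0$. For small $\varepsilon$, the compact set $S=C\setminus V$ contains $E$. It satisfies (b), because a ray in direction $e$ starting in $V$ stays in $V$. Theorem 4.2 gives $h$ with $W(h)=W_+(h)=S$, and $w_0\notin S$. ∎

## 5. SYMMETRIC DUALITY

We now return to the pair (P), (D).

**Theorem 5.1 (Differentiable Kernels).** *Let $f$ be $C^2$, with $\nabla_{xx}f$ and $\nabla_{yy}f$ everywhere nonsingular. Suppose that $C$ and $D$ have interior points and that* (PC) *holds. Put*
$$\Delta=\{(x,y):-\nabla_xf(x,y)\in C,\ \nabla_yf(x,y)\in D\}.$$
*Then:*

(i) *$\Delta$ is homeomorphic to $C\times D$;*

(ii) *on $\Delta$, $f$ is a single polynomial of degree at most two in $x$ and at most two in $y$;*

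(iii) *if* (PC$_+$) *holds, then* (P) *and* (D) *have optimal solutions $(\bar x,\bar y,\bar z,0)$ and $(\bar x,\bar y,\bar w,0)$ with equal values and with $(\bar x,\bar y)\in\Delta$.*

*Proof.* By Lemma 2.2, $\nabla_{xx}f$ is positive definite and $\nabla_{yy}f$ is negative definite. We use the following fact [8, Chapter VI, Proposition 2.2]. A finite convex-concave function has a saddle point if it tends to $+\infty$ as $|x|\to\infty$ for some fixed $y$, and to $-\infty$ as $|y|\to\infty$ for some fixed $x$.

By Lemma 3.2, this applies to $f+w^Tx-z^Ty$ for each $(w,z)\in C\times D$. Hence the range of $\Phi=(-\nabla_xf,\nabla_yf)$ contains $C\times D$. The Jacobian of $\Phi$ has negative definite symmetric part, so $\Phi$ is injective and is a diffeomorphism onto an open set. This proves (i). It also shows that $\Delta^\circ=\Phi^{-1}(\operatorname{int}(C\times D))$ is open, connected, and dense in $\Delta$.

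On a product of two balls contained in $\Delta^\circ$, Theorem 3.1(iii) shows that $f$ is quadratic in each of $x$ and $y$ separately. Interpolation in $x$ at finitely many points $x_i$ of the first ball gives $f(x,y)=\sum_i\ell_i(x)f(x_i,y)$, where the $\ell_i$ are fixed quadratics. So $f$ is locally a polynomial of the stated form, and (ii) follows by connectedness and continuity.

The function $f+s(x\mid C)-s(y\mid D)$ has the same growth properties, and therefore has a saddle point $(\bar x,\bar y)$. Put $(\bar w,\bar z)=\Phi(\bar x,\bar y)$. The saddle point conditions are
$$\bar w\in C,\quad\bar x^T\bar w=s(\bar x\mid C),\qquad\bar z\in D,\quad\bar y^T\bar z=s(\bar y\mid D).$$
Thus the two points in (iii) are feasible and have equal values. Under (PC$_+$), weak duality makes them optimal. ∎

**Theorem 5.2 (Analytic Kernels).** *Let $f$ be real analytic on $\mathbb R^n\times\mathbb R^m$, and let each of $\nabla_{xx}f$ and $\nabla_{yy}f$ be nonsingular at some point. Suppose that $C$ and $D$ have interior points. Then* (PC) *holds if and only if*
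$$f(x,y)=\tfrac12x^TAx+x^T\Gamma y-\tfrac12y^TBy+a^Tx-b^Ty+c$$
*with $A$ and $B$ positive definite. Condition* (PC$_+$) *holds if and only if, in addition,*
$$\Gamma=0,\qquad-A^{-1}(a+C)\subset\mathbb R^n_+,\qquad-B^{-1}(b+D)\subset\mathbb R^m_+.$$

*Proof.* Assume (PC). By analyticity, the Hessian of $f(\cdot,y)$ is nonsingular somewhere for a dense set of $y$. For these $y$, Corollary 3.1(ii) shows that $f(\cdot,y)$ is a convex quadratic. By continuity this holds for all $y$. Similarly, every $f(x,\cdot)$ is a concave quadratic. Thus $\nabla_{xx}f=A(y)$ and $-\nabla_{yy}f=B(x)$ are positive semidefinite matrices with quadratic entries.

Fix $\xi\in\mathbb R^n$ and $\eta\in\mathbb R^m$. The nonnegative quadratics $\xi^TA(y)\xi$ and $\eta^TB(x)\eta$ are convex. Hence $\partial_\xi^2\partial_\eta^2f$ is both nonnegative and nonpositive, so it vanishes. Since $\xi$ and $\eta$ are arbitrary, all these quadratics are affine, and being nonnegative they are constant. So $A$ and $B$ are constant and positive definite, and $f$ has the stated form.

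For a strictly convex quadratic $h$, Lemma 4.1 gives $W(h)=\mathbb R^n$ and $W_+(h)=\{w:x(w)\ge0\}$. This proves the converse. It also shows that (PC$_+$) is equivalent to
$$-A^{-1}(a+\Gamma y+w)\ge0,\qquad-B^{-1}(b-\Gamma^Tx+z)\ge0$$
for all $x$, $y$, $w\in C$, and $z\in D$. As $y$ is unrestricted, these inequalities force $\Gamma=0$, and the last assertion follows. ∎

**Remark 5.1.** The polynomial in Theorem 5.1 need not be quadratic in $(x,y)$ jointly. Let $n=m=1$ and $C=D=[-1,1]$. Choose a smooth $k$ with $k'(3)=0$, with $k''\ge\frac12$ everywhere and $k''=1$ on $[1,5]$, and with $k'''>0$ on $(-\infty,1)$ and $k'''<0$ on $(5,\infty)$. Let $\ell$ be smooth, compactly supported, and equal to $t^2$ on $[0,6]$. Put
$$f(x,y)=k(x)-k(y)+\varepsilon\,\ell(x)\ell(y).$$
For small $\varepsilon>0$, each function $h=f(\cdot,y)$ or $h=-f(x,\cdot)$ has $h''>0$, and $x(w)\in[1,5]$ for $|w|\le1$. Also $h'''\ge0$ on $(-\infty,5]$ and $h'''\le0$ on $[1,\infty)$. Taylor's formula gives (8) with $\eta=x(w)-u\in N_u$. Thus (PC$_+$) holds, and $f$ contains the term $\varepsilon x^2y^2$ on $\Delta$.

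## 6. SPECIAL CASES

(i) *Sets without interior.* Suppose that $C$ lies in a hyperplane $e^Tw=t_0$. This includes the case $C=\{0\}$ of [3]. Put
$$h(x)=\tfrac12|x-c|^2+k\big(e^T(x-c)+t_0\big),\qquad k(t)=\sqrt{1+t^2}.$$
For $w$ in the hyperplane, $x(w)=c-w$. Since $tk'''(t)\le0$, Taylor's formula gives $T_tk(0)\le k(0)$, and hence (8) with $\eta=x(w)-u$. So $C\subset W_+(h)$ when the coordinates of $c$ are large.

Together with Corollary 3.1, this shows that a compact convex set is contained in $W(h)$ for some nonquadratic, nondegenerate, analytic $h$ if and only if it has empty interior. For the term $(x^TAx)^{1/2}$ of [9, Remark 4.1], such an $h$ exists exactly when $A$ is singular.

(ii) *Weak duality without generalized convexity.* Rigidity also follows from weak duality itself. Let $H$ be everywhere positive definite, and take $f(x,y)=h(x)$ and $D=\{0\}$. Then (P) is the problem of minimizing $h+s(\cdot\mid C)$. Suppose that it has a solution $x_C$ and that $\inf(P)\ge\sup(D)$.

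The vector $w=-\nabla h(x_C)$ lies in $C$, and the primal value is $-\phi(w)$. For $g=-\nabla h(u)$, the dual feasible point with $r=-H(u)^{-1}\nabla h_w(u)$ has value $-T_g\phi(w)$. Hence $w\in W(h)$ by Lemma 4.1(i). By Theorem 3.1, $h$ is a single quadratic on the convex hull of the solutions $x_C$, taken over all sets $C$ for which weak duality holds.

(iii) *Nonnegative variables.* A local form of rigidity remains when the variables are restricted to the orthant. Suppose that, for every $w$ near $\bar w$, conditions (1) and (2) hold for $h_w$ with some $F$, but only for $x,u\in\mathbb R^n_+$. Let $\bar x$ minimize $h_{\bar w}$ over $\mathbb R^n_+$, with $H(\bar x)$ positive definite. Then, near $\bar x$, the function $h$ is quadratic on the smallest face of $\mathbb R^n_+$ containing $\bar x$.

To see this, let $I=\{i:\bar x_i>0\}$, and let $J$ be its complement. After increasing $\bar w_J$ slightly, we may assume that $\nabla_Jh_{\bar w}(\bar x)>0$. For $x,u$ in the face near $\bar x$, take
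$$w_I=-\nabla_Ih(x),\quad w_J=\bar w_J,\qquad r_I=-H_{II}(u)^{-1}\nabla_Ih_w(u),\quad r_J=0.$$
The vector $a=\nabla h_w(u)+H(u)r$ has $a_I=0$ and $a_J>0$, so $a^Tu=0$. By (2), the conclusion of (1) holds.

Define a local $C^2$ function $\phi$ by $\phi(-\nabla_Ih(x))=x_I^T\nabla_Ih(x)-h(x)$. As in (4), that conclusion reads $\phi(g+k)\le T_g\phi(g+k)$ for all $g$ near $\bar w_I$ and all small $k$. This inequality passes to mollifications of $\phi$. Applied to $k$ and $-k$, it forces their third derivatives to vanish. Hence $\phi$ is quadratic, and so is the restriction of $h$ near $\bar x$.
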